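\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheoremstyle{res}{4mm}{4mm}{\itshape}{}{\scshape}{:}{1em}{}
\newtheoremstyle{rem}{4mm}{4mm}{}{}{\scshape}{:}{1em}{}
\theoremstyle{res}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{rem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
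\newcommand{\cY}{\mathcal Y}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\usep}{\mathcal U_{\rm sep}}
\newcommand{\pn}{\partial_{\bf n}}
\newcommand{\rg}{\rho_\Gamma}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\sc #1:}\ }

\begin{document}
\title{Generic $C^1$ regularity of the deep quench limit\\ for a boundary controlled nonstandard\\ Cahn--Hilliard system with interior contact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\vspace{-12mm}
{\small {\bf Key words:} optimal control; parabolic obstacle problems; deep quench limit;\\ strict complementarity; prevalence; dynamic boundary conditions.}
\end{center}

\begin{abstract}
\noindent
We consider the boundary control of Podio-Guidugli's phase separation model in three dimensions, with a dynamic boundary condition. The potential is either logarithmic with weight $\alpha>0$ or of double obstacle type ($\alpha=0$), and a smooth time-independent source $f$ is added in the bulk. We prove that for a prevalent, hence dense, set of sources all solutions of the double obstacle system are strictly complementary in the bulk, whatever the control. For such $f$ the state, measured in $L^2$ norms, is a $C^1$ function of $\alpha$ and of the control, up to and including $\alpha=0$. This holds at every control whose double obstacle state avoids the obstacles on the boundary, which a sign condition guarantees. Nothing is assumed about the contact set in the bulk. If all admissible controls have this property, then the deep quench error is $O(\alpha)$, every local minimizer satisfies a classical optimality system with a unique adjoint state, and limits of optimal controls minimize an explicit functional among the optimal controls for $\alpha=0$. If contact on the boundary occurs, the deep quench adjoints at an optimal control still have a unique limit, provided that the control constraints are inactive near that contact. The differentiability result is false for some $f$, and we do not decide it for $f=0$.
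\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We write $\pn$, $\nabla_\Gamma$ and $\Delta_\Gamma$ for the outward normal derivative, the surface gradient and the Laplace--Beltrami operator. Our subject is the following family of problems, indexed by $\alpha\in[0,1]$.

\medskip\noindent
$(\mathcal P_\alpha)$\quad Minimize
\begin{align}
\mathcal J:={}&\frac{\beta_1}2\|\mu-\hat\mu_Q\|_{L^2(Q)}^2+\frac{\beta_2}2\|\rho-\hat\rho_Q\|_{L^2(Q)}^2+\frac{\beta_3}2\|\rg-\hat\rho_\Sigma\|_{L^2(\Sigma)}^2\nonumber\\
&+\frac{\beta_4}2\|\rho(T)-\hat\rho_\Omega\|_{L^2(\Omega)}^2+\frac{\beta_5}2\|\rg(T)-\hat\rho_\Gamma\|_{L^2(\Gamma)}^2+\frac{\beta_6}2\|u\|_{L^2(\Sigma)}^2\label{cost}
\end{align}
over a bounded convex set $\uad\subset L^\infty(\Sigma)$ of controls $u$, subject to
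\begin{align}
&(1+2g(\rho))\mu_t+\mu g'(\rho)\rho_t-\Delta\mu=0&&\text{in }Q,\label{s1}\\
&\rho_t-\Delta\rho+\xi=F:=f(x)+\mu g'(\rho)-\pi(\rho)&&\text{in }Q,\label{s2}\\
&\pn\rho+\partial_t\rg-\Delta_\Gamma\rg+\xi_\Gamma+\pi_\Gamma(\rg)=u,\quad\rg=\rho_{|\Sigma},\quad\pn\mu=0&&\text{on }\Sigma,\label{s3}\\
&\mu(0)=\mu_0,\quad\rho(0)=\rho_0&&\text{in }\overline\Omega,\label{s4}
\end{align}
where, with $h(r):=(1-r)\ln(1-r)+(1+r)\ln(1+r)$,
\begin{equation}\label{s5}
\begin{aligned}
&\xi=\alpha h'(\rho),&&\xi_\Gamma=\alpha h'(\rg)&&\text{if }\alpha>0,\\
&\xi\in\partial I_{[-1,1]}(\rho),&&\xi_\Gamma\in\partial I_{[-1,1]}(\rg)&&\text{if }\alpha=0.
\end{aligned}
\end{equation}

The model goes back to Podio-Guidugli \cite{PG}. The unknowns are the chemical potential $\mu$ and the order parameter $\rho$, whose values $\pm1$ are the pure phases. The weight $\alpha$ plays the role of a temperature, and $\alpha\searrow0$ is called the deep quench limit. The datum $f$ describes a static inhomogeneity of the medium, that is, a local preference for one of the phases.

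For $f=0$ the state system was analyzed in \cite{CGS1}, the control problem with $\alpha>0$ in \cite{CGS2}, and $(\mathcal P_0)$ by Colli and Sprekels in \cite{CS}, which is our starting point. They derived necessary conditions for $(\mathcal P_0)$ by passing to the limit along subsequences, and they left three questions open. Is the limit of the adjoint states unique? Is the limiting multiplier concentrated on the contact set $\{|\rho|=1\}$? Which optimal controls for $(\mathcal P_0)$ are limits of optimal controls for $(\mathcal P_\alpha)$? Similar gaps appear in other applications of the method; see \cite{CFS,CGS3,CGS4}. The error estimate for the states obtained in this line of work is of order $\alpha^{1/2}$ (cf.\ \cite{CGSS}).

The underlying difficulty is that solution operators of obstacle problems are in general not differentiable. Directional derivatives exist for the elliptic problem \cite{Mi} and for scalar parabolic problems with one obstacle \cite{Ch} or two \cite{BC}. For penalizations of the elliptic problem, subsequences of the derivatives converge weakly to generalized derivatives \cite{AW}. Differentiability at a dense set of controls, as in \cite{Mi}, is of little help, since an optimal control may be exceptional. For the same reason one cannot use the generic regularity of free boundaries \cite{FRS}, which concerns almost every member of a monotone family of solutions.

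We show that one arbitrarily small perturbation of the medium removes the nonsmoothness in the bulk for \emph{all} controls simultaneously. Let $\usep$ be the open set of those $u\in L^\infty(\Sigma)$ whose state for $\alpha=0$ satisfies $\max_{\overline\Sigma}|\rg|<1$. It contains every $u$ with
\begin{equation}\label{sign}
\pi_\Gamma(-1)<\operatorname{ess\,inf}u\le\operatorname{ess\,sup}u<\pi_\Gamma(1),
\end{equation}
a sign condition familiar from the theory of dynamic boundary conditions \cite{MZ}. Under the assumptions (A1)--(A4) below, there is a prevalent set $\cF\subset C^\infty(\overline\Omega)$, depending only on $\Omega$, $g$ and $\pi$, such that the following holds for $f\in\cF$.

\medskip
(i) In the bulk, every solution of the double obstacle system is strictly complementary in a potential theoretic sense (Theorem~\ref{T:gen}).

(ii) The map from $(\alpha,u)$ to the state, with values in the $L^2$ spaces of \eqref{cost}, is of class $C^1$ on $[0,1]\times\usep$, including $\alpha=0$ (Theorem~\ref{T:C1}).

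(iii) If $\uad\subset\usep$, then the states converge with rate $O(\alpha)$, and every local minimizer of $(\mathcal P_0)$ satisfies a classical optimality system. Its adjoint state is unique, and its multiplier is a measure on the contact set. Limits of optimal controls for $(\mathcal P_\alpha)$ obey an explicit selection rule (Theorem~\ref{T:opt}).

(iv) If an optimal state does touch the obstacles on $\overline\Sigma$, the limit of the adjoint states is still unique, provided that the control constraints are inactive near that part of the contact set (Theorem~\ref{T:surf}).

\medskip
Contact in the bulk is unrestricted in all these statements, and it does occur. The perturbation, on the other hand, is a real restriction: (ii) fails for certain smooth $f$, and we do not know whether it holds for the homogeneous medium $f=0$ of \cite{CS}; see Remark~\ref{R:ex}. We also require smoother initial data than \cite{CS}. We need neither the concavity of $g$, nor time regularity of the controls, nor compatibility of the terminal targets.

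The core of the paper is the proof of (i). The system has no comparison principle, and the perturbation depends on three variables while the contact set lives in four. We first show that, locally, a solution is determined up to an error $\varepsilon$ by a number of mean values that is only a power of $|\ln\varepsilon|$, regardless of the control. We then perturb $f$ in a much larger number of small, distant balls. In the ball where two perturbations differ most, a comparison principle reappears. A counting argument now shows that strict complementarity can almost fail in all the balls only for very few perturbations.

Several ingredients have precedents. Finitely many determining functionals go back to \cite{FP} (see \cite{JT} for mean values), and the $L^1$ estimate for differences of obstacle multipliers was used to prove finite dimensionality in \cite{SZ}. The counting is in the spirit of the isolation lemma \cite{MVV}. Our notion of strict complementarity is a space-time relative of Kac regularity (see \cite{St,BG}), and prevalence was introduced in \cite{HSY}.

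Section~2 contains the assumptions and the analysis of the state system. Statement (i) is proved in Section~3. Section~4 identifies the limit of the adjoint system, and Section~5 gives (ii)--(iv).

We write $L:=\partial_t-\Delta$ and $y^\pm:=\max\{\pm y,0\}$. Open balls in $\R^3$ are denoted by $B_r(x)$, closed Euclidean balls in $\R^4$ by $\BB_r(z)$, and Lebesgue measure by $|\cdot|$. As usual, $W^{2,1}_p$ is the space of functions with two space derivatives and one time derivative in $L^p$.

\section{General assumptions and state equations}

Let $\cH:=L^2(\Omega)\times L^2(\Gamma)$, with inner product $(\cdot,\cdot)$, and $\cV:=\{v\in H^1(\Omega):v_\Gamma\in H^1(\Gamma)\}$. We identify $v\in\cV$ with $(v,v_\Gamma)\in\cH$ and set
\begin{gather*}
a(v,w):=\int_\Omega\nabla v\cdot\nabla w+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma w_\Gamma,\\
\cW:=\{(\mu,\rho)\in W^{2,1}_6(Q)^2:\rg\in W^{2,1}_6(\Sigma)\},\qquad
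\cY:=L^2(Q)^2\times L^2(\Sigma)\times\cH.
\end{gather*}
The following assumptions are in force throughout the paper.

\medskip\noindent
(A1)\quad $\mu_0,\rho_0\in C^2(\overline\Omega)$, $\pn\mu_0=0$ on $\Gamma$, and $\max_{\overline\Omega}|\rho_0|<1$.

\smallskip\noindent
(A2)\quad $\pi,\pi_\Gamma\in C^2[-1,1]$, $g\in C^3[-1,1]$, $g\ge0$, and $f\in C^\infty(\overline\Omega)$.

\smallskip\noindent
(A3)\quad $\uad$ is nonempty, convex, bounded in $L^\infty(\Sigma)$ and closed in $L^2(\Sigma)$.

\smallskip\noindent
(A4)\quad $\beta_1,\dots,\beta_6\ge0$ and $(\hat\mu_Q,\hat\rho_Q,\hat\rho_\Sigma,\hat\rho_\Omega,\hat\rho_\Gamma)\in\cY$.

\medskip
We recall some linear theory from \cite{LSU,DHP}. Let $D$ be a cylinder over a smooth bounded domain of $\R^3$. For $p>5/2$, the space $W^{2,1}_p(D)$ embeds compactly into a H\"older space. Functions in $W^{2,1}_6(D)$ belong to $C^{1/2}(\overline D)$ and have a continuous spatial gradient. If $1<p\le2$ and $1/\hat p=1/p-1/6$, then $\psi\mapsto(\psi,\nabla\psi)$ is compact from $W^{2,1}_p(D)$ to $L^{\hat p}(D)$. On bounded subsets of $C^{1/2}(\overline D)$ we have
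\begin{equation}\label{interp}
\|y\|_{L^\infty(D)}\le C\|y\|_{L^p(D)}^{p/(p+8)},
\end{equation}
since $|y|\ge\frac12\|y\|_\infty$ on a set of measure at least $c\|y\|_\infty^8$.

Maximal $L^p$ regularity holds for $c(x,t)\partial_t-\Delta$ with Dirichlet or Neumann conditions if $c\ge1$ is uniformly continuous. The constant depends on $c$ only through its bound and its modulus of continuity. Maximal regularity in $W^{2,1}_p(Q)\times W^{2,1}_p(\Sigma)$ also holds for the pair $(L\rho,\ \pn\rho+\partial_t\rg-\Delta_\Gamma\rg)$. Indeed, $\pn\rho$ is a lower order term, and without it one solves first the heat equation on $\Gamma$ and then a Dirichlet problem.

\begin{lemma}\label{L:dual}
Let $D=G\times(t_1,t_2)$, where $G$ is $\Omega$ or a ball. Let $|\tilde\rho|\le1$, $\|\tilde\rho\|_{W^{2,1}_6(D)}\le M$ and $1<p\le2$. For $\phi\in L^p(D)$, the problem
\begin{equation}\label{dual}
\Lambda\psi:=-(1+2g(\tilde\rho))\psi_t-g'(\tilde\rho)\tilde\rho_t\psi-\Delta\psi=\phi,\qquad\psi(t_2)=0,
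\end{equation}
with homogeneous Dirichlet or Neumann condition, has a unique solution, and $\|\psi\|_{W^{2,1}_p}\le C\|\phi\|_{L^p}$ with $C=C(D,M,p,g)$.

If $(\mu,\rho)$ and $(\tilde\mu,\tilde\rho)$ in $W^{2,1}_6(D)^2$ both solve \eqref{s1}, then
\begin{equation}\label{ident}
\int_D(\tilde\mu-\mu)\,\Lambda\psi=\int_D\big(g(\tilde\rho)-g(\rho)\big)(\mu\psi_t-\mu_t\psi)
\end{equation}
for all compactly supported $\psi\in W^{2,1}_p(D)$. If $D=Q$ and both pairs satisfy \eqref{s4} and the Neumann condition for $\mu$, it suffices that $\pn\psi=0$ and $\psi(T)=0$.
\end{lemma}

\begin{proof}
The zero order term in \eqref{dual} is a lower order perturbation, because $\|\tilde\rho_t\psi\|_{p}\le M\|\psi\|_{\hat p}\le\varepsilon\|\psi\|_{W^{2,1}_p}+C_\varepsilon\|\psi\|_p$. With $w=\tilde\mu-\mu$ and $\hat g=g(\tilde\rho)-g(\rho)$, the difference of the two equations reads
\[
\partial_t\big[(1+2g(\tilde\rho))w+\mu\hat g\big]-\Delta w=g'(\tilde\rho)\tilde\rho_t\,w-\mu_t\hat g .
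\]
Testing with $\psi$ gives \eqref{ident}.
\end{proof}

The results of \cite{CGS1,CGS2,CS} do not cover the source $f$ or merely bounded controls, so we prove what we need.

\begin{theorem}\label{T:state}
For $\alpha\in[0,1]$ and $u\in L^\infty(\Sigma)$, the system \eqref{s1}--\eqref{s5} has a unique solution $(\mu^{\alpha,u},\rho^{\alpha,u})\in\cW$. With $C$ depending only on the data and on a bound for $\|u\|_\infty$,
\begin{equation}\label{bounds}
\|(\mu^{\alpha,u},\rho^{\alpha,u})\|_\cW\le C,\qquad
\|\mu^{\alpha,u}-\mu^{0,u}\|_\infty+\|\rho^{\alpha,u}-\rho^{0,u}\|_\infty\le C\alpha^{1/10}.
\end{equation}
If $\alpha_n\to\alpha$ and $u_n\to u$ weakly-star, the solutions converge weakly in $\cW$ and uniformly. For $\alpha>0$ we have $\max|\rho^{\alpha,u}|<1$, and the solution map is $C^1$ from $(0,1]\times L^\infty(\Sigma)$ to $\cW$.
\end{theorem}

\begin{proof}
\step{Existence for $\alpha>0$}
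Given $\bar\mu\in C(\overline Q)$, we solve the problem for $\rho$ with $\bar\mu$ in place of $\mu$. To do so, we extend $g',\pi,\pi_\Gamma$ as bounded Lipschitz functions and replace $h'$ near $\pm1$ by an increasing Lipschitz continuation. Comparison with constants gives
\begin{equation}\label{xiinf}
\|\xi\|_\infty+\|\xi_\Gamma\|_\infty\le C(1+\|\bar\mu\|_\infty).
\end{equation}
So $\rho$ stays away from $\pm1$, and the modification of $h'$ is not felt if it is made close enough to $\pm1$. We then solve the linear problem \eqref{s1} for $\mu$. By maximal regularity $(\mu,\rho)\in\cW$, and $\bar\mu\mapsto\mu$ is continuous and compact in $C(\overline Q)$.

Suppose that $\bar\mu=\theta\mu$ with $\theta\in[0,1]$. Testing \eqref{s1} with $\mu$ gives
\begin{equation}\label{energy}
\frac{d}{dt}\int_\Omega\big(\tfrac12+g(\rho)\big)\mu^2+\int_\Omega|\nabla\mu|^2=0,
\end{equation}
which bounds $\mu$ in $L^{10/3}(Q)$. Testing \eqref{s2}--\eqref{s3} with $|\xi|^{4/3}\xi$, an increasing function of $\rho$, bounds $\xi$ and $\xi_\Gamma$ in $L^{10/3}$. Hence $\rho$ is bounded in $W^{2,1}_{10/3}(Q)$, and thus in a H\"older space. Since
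\[
\|\mu\rho_t\|_{10/3}\le C\|\mu\|_\infty\le\varepsilon\|\mu\|_{W^{2,1}_{10/3}}+C_\varepsilon\|\mu\|_2,
\]
maximal regularity bounds $\mu$ in $W^{2,1}_{10/3}(Q)\subset L^\infty(Q)$. Now \eqref{xiinf} and maximal $L^6$ regularity give the first bound in \eqref{bounds}, uniformly in $\alpha$ and $\theta$. The Leray--Schauder theorem yields a solution.

\step{Limits and uniqueness}
The bounds allow us to pass to the limit in the equations along subsequences. If $\alpha_n\to0$, the inclusions follow from $\xi_n(r-\rho_n)\le2\alpha_n\ln2$ for $|r|\le1$ and its surface analogue. This gives existence for $\alpha=0$.

Consider two solutions with the same control and with parameters $\alpha$ and $\tilde\alpha\in\{0,\alpha\}$. Let $w$ and $v$ be the differences of their components. Lemma~\ref{L:dual}, with $\phi=w$ before time $t$ and $\phi=0$ afterwards, gives $\int_0^t\|w\|_2^2\le C\int_0^t\|v\|_2^2$. Testing the equations for $v$ with $v$, we therefore obtain
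\[
\|v(t)\|_\cH^2\le C|\alpha-\tilde\alpha|+C\int_0^t\|v\|_\cH^2 .
\]
Gronwall's lemma and \eqref{interp} yield uniqueness and the second bound in \eqref{bounds}. By uniqueness, whole sequences converge.

\step{Differentiability for $\alpha>0$}
The linearization in the direction $(b,v)\in\R\times L^\infty(\Sigma)$ is
\begin{equation}\label{lin}
\begin{aligned}
&\partial_t\big[(1+2g(\rho))\eta+\mu g'(\rho)\zeta\big]-\Delta\eta=g'(\rho)(\rho_t\eta-\mu_t\zeta),\\
&L\zeta+\big(\alpha h''(\rho)+\pi'(\rho)-\mu g''(\rho)\big)\zeta=g'(\rho)\eta-b\,h'(\rho),\\
&\pn\zeta+\partial_t\zeta_\Gamma-\Delta_\Gamma\zeta_\Gamma+\big(\alpha h''(\rg)+\pi_\Gamma'(\rg)\big)\zeta_\Gamma=v-b\,h'(\rg),
\end{aligned}
\end{equation}
with $\pn\eta=0$ and zero initial data. The operator acting on $(\eta,\zeta)\in\cW$ is a triangular isomorphism onto $L^6(Q)^2\times L^6(\Sigma)$ plus compact terms of order zero. It is injective by the argument used for uniqueness. Hence it is an isomorphism, and the implicit function theorem applies.
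\end{proof}

We define the control-to-state operator by
\[
\cS(\alpha,u):=(\mu,\rho,\rg,\rho(T),\rg(T))\in\cY,\qquad(\mu,\rho)=(\mu^{\alpha,u},\rho^{\alpha,u}),
\]
and we write $j_\alpha(u)$ for the resulting value of $\mathcal J$. By Theorem~\ref{T:state}, each $(\mathcal P_\alpha)$ has a solution, and $\usep$ is open in $L^\infty(\Sigma)$.

\begin{lemma}\label{L:sign}
If $u$ satisfies \eqref{sign}, then $u\in\usep$.
\end{lemma}

\begin{proof}
Suppose that $\rg(x_0,t_0)=1$. Then $t_0>0$ and $\pn\rho(x_0,t_0)\ge0$. Near this point $\xi_\Gamma\ge0$, and $\pn\rho$ is continuous. So $\partial_t\rg-\Delta_\Gamma\rg\le-c<0$ there. For small $\varepsilon>0$, the function $\rg-\varepsilon(|x-x_0|^2+t_0-t)$ is a subsolution in a small backward cylinder on $\Gamma$ with a strict maximum at $(x_0,t_0)$. This contradicts the weak maximum principle. The value $-1$ is excluded in the same way.
\end{proof}

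We close the section with a standard barrier argument, which will be used repeatedly.

\begin{lemma}\label{L:bar}
Let $b,\varepsilon>0$ and $y\in W^{2,1}_6(P)$, where $P=B_\varepsilon(x_1)\times(t_1-\varepsilon^2,t_1)$. If $y\le b\varepsilon^2/7$ in $P$ and $Ly\le-b$ a.e.\ in $\{y>0\}$, then $y(x_1,t_1)\le0$.
\end{lemma}

\begin{proof}
The function $Y=\frac b7(|x-x_1|^2+t_1-t)\ge0$ satisfies $LY=-b$ and dominates $y$ on the parabolic boundary. Testing $L(y-Y)$ with $(y-Y)^+$ gives $y\le Y$.
\end{proof}

\section{Strict complementarity in a generic medium}

In this section $\alpha=0$, and initial and boundary conditions play no role. A \emph{local solution} on an open set $\cO\subset\Omega\times\R$ is a pair $(\mu,\rho)\in W^{2,1}_{6,\rm loc}(\cO)^2$ that satisfies \eqref{s1} and \eqref{s2} with $\xi\in\partial I_{[-1,1]}(\rho)$. Its contact set is $\cA:=\{|\rho|=1\}$. For $0<\delta\le1/2$ we introduce the sets of near contact and of firm contact,
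\[
\cA_\delta^\pm:=\{\pm\rho\ge1-\delta\},\qquad
\cC_\delta^\pm:=\{z:\ \BB_\delta(z)\subset\cO,\ \ \pm\rho=1\text{ and }\pm F\ge\delta\text{ on }\BB_\delta(z)\}.
\]
We put $\cA_\delta:=\cA_\delta^+\cup\cA_\delta^-$, $\cC_\delta:=\cC_\delta^+\cup\cC_\delta^-$ and $\cC:=\bigcup_\delta\cC_\delta$. Thus $\cC$ is the open set of interior points of $\cA$ at which the multiplier $\xi=F$ does not vanish.

Under $\PP_{(x,t)}$, let $X_s=(x+\sqrt2\,W_s,t-s)$, where $W$ is a standard Brownian motion in $\R^3$. Let $\tau_E:=\inf\{s\ge0:X_s\in E\}$, and let $\tau_\partial$ be the exit time from $\cO$.

A Borel set $\cF\subset C^\infty(\overline\Omega)$ is \emph{prevalent} if there is a random function $f_\omega$, with values in a compact subset of $C^\infty(\overline\Omega)$, such that for every $f_0\in C^\infty(\overline\Omega)$ we have $f_0+f_\omega\in\cF$ almost surely. Prevalent sets are dense \cite{HSY}.

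\begin{theorem}\label{T:gen}
There is a prevalent set $\cF\subset C^\infty(\overline\Omega)$, depending only on $\Omega$, $g$ and $\pi$, such that the following holds for all $f\in\cF$ and all open $\cO\subset\Omega\times\R$.

{\rm(i)} For every local solution on $\cO$, every $t$, and almost every $x$ with $(x,t)\in\cO$,
\begin{equation}\label{SC1}
\min\{\tau_\cA,\tau_\partial\}=\min\{\tau_\cC,\tau_\partial\}\qquad\PP_{(x,t)}\text{-almost surely}.
\end{equation}

{\rm(ii)} For every compact $Z\subset\cO$ and every $M$ there is a constant $C$ such that all local solutions with $\|(\mu,\rho)\|_{W^{2,1}_6(\cO)}\le M$ satisfy
\begin{equation}\label{SC2}
|(\cA_\delta\setminus\cC_\delta)\cap Z|\le C|\ln\delta|^{-5}\qquad\text{for }0<\delta\le1/2 .
\end{equation}
\end{theorem}

To prepare the proof, we fix $M\ge1$ and a ball with $\overline{B_{8R}(x_0)}\subset\Omega$, and we put
\[
D_\theta:=B_{\theta R}(x_0)\times(-\theta R,\theta R).
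\]
Let $\cK$ be the class of triples $(f,\mu,\rho)$ such that $f\in C^\infty(\overline\Omega)$, $\|f\|_{C^1}\le M$, and $(\mu,\rho)$ is a local solution on $D_8$ with source $f$ and $W^{2,1}_6(D_8)$ norm at most $M$. In this class $\mu$, $\rho$ and $F$ are bounded in $C^{1/2}(\overline{D_8})$. Constants may depend on $\cK$, but not on its elements. For two elements of $\cK$ we write
\[
\hat f=\tilde f-f,\quad w=\tilde\mu-\mu,\quad v=\tilde\rho-\rho,\quad\hat\xi=\tilde\xi-\xi,\quad\hat F=\tilde F-F,
\]
and $e(\theta):=\|v\|_{L^2(D_\theta)}+\|w\|_{L^2(D_\theta)}$. Then
\begin{equation}\label{veq}
Lv+\hat\xi=\hat F,\qquad\hat\xi v\ge0,\qquad|\hat F-\hat f|\le C(|v|+|w|).
\end{equation}
We denote by $\cN[\cdot]$ the Newtonian potential of a function on $\Omega$, and by $\|\hat f\|_{6/5}$ the norm in $L^{6/5}(\Omega)$.

\begin{lemma}\label{L:loc}
For $1\le\theta<\theta'\le8$ and $2\le p<\infty$ there is $C$ such that
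\begin{align}
\|v\|_{L^{10/3}(D_\theta)}&\le C\big(e(\theta')+\|\hat f\|_{6/5}\big),\label{l1}\\
\|w\|_{L^p(D_\theta)}&\le C\big(\|v\|_{L^p(D_{\theta'})}+\|w\|_{L^2(D_{\theta'})}\big),\label{l2}\\
v^\pm&\le\cN[\hat f^\pm]+C\big\||v|+|w|\big\|_{L^{10/3}(D_{\theta'})}\quad\text{in }D_\theta.\label{l3}
\end{align}
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(D_{\theta'})$ with $0\le\chi\le1$. We test \eqref{veq} with $\chi^2v$ and use $\|\chi v\|_{L^6(\Omega)}\le C\|\nabla(\chi v)\|_{L^2(\Omega)}$. This gives
\begin{equation}\label{cacc}
\|\chi v\|_{L^\infty_tL^2_x}+\|\nabla(\chi v)\|_{L^2}\le C\|\chi\|_{C^1}\big(e(\theta')+\|\hat f\|_{6/5}\big),
\end{equation}
and \eqref{l1} follows.

Next, let $\|\phi\|_{L^{p'}(D_8)}=1$, and let $\psi$ solve \eqref{dual} in $D_8$ with the Dirichlet condition. Identity \eqref{ident} for $\chi\psi$ reads
\begin{equation}\label{locdual}
\begin{gathered}
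\int\chi w\phi=\int\big(g(\tilde\rho)-g(\rho)\big)\big(\mu(\chi\psi)_t-\mu_t\chi\psi\big)+\int w\Psi,\\
\Psi:=(1+2g(\tilde\rho))\chi_t\psi+2\nabla\chi\cdot\nabla\psi+\psi\Delta\chi .
\end{gathered}
\end{equation}
By the embeddings recalled in Section~2, $\|\chi w\|_p\le C(\|v\|_{L^p(D_{\theta'})}+\|w\|_{L^{p_1}(D_{\theta'})})$, where $1/p_1=1/p+1/6$. At most three applications on nested cylinders give \eqref{l2}.

Finally, Kato's inequality and \eqref{veq} show that $L(v^\pm-\cN[\hat f^\pm])\le C(|v|+|w|)$ weakly. Since $10/3>5/2$, the local maximum estimate for subsolutions \cite[Ch.~III]{LSU} gives \eqref{l3}.
\end{proof}

For $N\in\mathbb N$ we divide $\R^4$ into cubes of side $N^{-24}$. Let $\Pi_N$ replace a function by its mean value on each cube. Let $d_N$ be the largest modulus of a mean value of $v$ or $w$ over a cube contained in $D_8$.

\begin{lemma}\label{L:det}
For all sufficiently large $N$,
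\[
e(7)\le C\,2^{-N}+CN^3\big(d_N+\|\hat f\|_{6/5}\big).
\]
\end{lemma}

\begin{proof}
Put $\theta_j=8-j/(2N)$, $D^j=D_{\theta_j}$ and $e_j=e(\theta_j)$ for $0\le j\le2N$. For large $N$ there are cutoff functions $0\le\chi_j\le1$ with $\|\chi_j\|_{C^i}\le CN^i$ for $i\le3$ such that $\chi_j=1$ on all cubes meeting $D^{j+1}$, and all cubes meeting $\operatorname{supp}\chi_j$ lie in $D^j$. The fractional Poincar\'e inequality on each cube gives
\begin{equation}\label{poinc}
\|y-\Pi_Ny\|_{L^2(\R^4)}\le CN^{-4}\|y\|_{H^{1/6}(\R^4)} .
\end{equation}

\step{First estimate}
Let $y=\chi_j^2v$ and $Y=N^2(e_j+\|\hat f\|_{6/5})$. Since $\hat\xi=\hat F$ a.e.\ on $\{v=0\}$, Kato's inequality gives $L|v|+|\hat\xi|\le|\hat F|$. Testing with $\chi_j^2$, we obtain $\|\chi_j^2\hat\xi\|_1\le CY$. Moreover,
\[
Ly=\chi_j^2(\hat F-\hat\xi)+vL(\chi_j^2)-4\nabla\chi_j\cdot\big(\nabla(\chi_jv)-v\nabla\chi_j\big).
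\]
Together with \eqref{cacc}, this yields $\|Ly\|_1+\|y\|_2+\|\nabla y\|_2\le CY$. So the Fourier transform $\mathsf y(k,\omega)$ of $y$ in space and time satisfies
\[
\int(1+|k|)^2|\mathsf y|^2\le CY^2,\qquad|\omega|\,|\mathsf y|\le CY .
\]
The first bound controls $\int|\omega|^{1/3}|\mathsf y|^2$ over the region $|\omega|\le(1+|k|)^6$. Over the complement, the integral is at most $CY^2\int_1^\infty\omega^{1/3-2+1/2}\,d\omega\le CY^2$. Hence $\|y\|_{H^{1/6}}\le CY$, and \eqref{poinc} gives
\begin{equation}\label{vstep}
\|v\|_{L^2(D^{j+1})}\le Cd_N+CN^{-2}\big(e_j+\|\hat f\|_{6/5}\big).
\end{equation}

\step{Second estimate}
We use \eqref{locdual} with $p=2$ and $\chi=\chi_{j+1}$. The first integral on the right is at most $CN\|v\|_{L^2(D^{j+1})}$. The functions $\psi$ and $\nabla\psi$ are bounded in $H^{1/2}(D_8)$, and $C^{1/2}$ functions are multipliers of $H^{1/6}$. Therefore $\|\Psi\|_{H^{1/6}(\R^4)}\le CN^3$, and
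\[
\Big|\int w\Psi\Big|\le\Big|\int w\,\Pi_N\Psi\Big|+\Big|\int w(\Psi-\Pi_N\Psi)\Big|\le CN^3d_N+CN^{-1}e_j .
\]
Taking the supremum over $\phi$ and using \eqref{vstep}, we arrive at
\[
e_{j+2}\le CN^{-1}e_j+CN^3\big(d_N+\|\hat f\|_{6/5}\big).
\]
For large $N$ the first coefficient is at most $1/2$, and $N$ iterations prove the lemma.
\end{proof}

We now introduce the perturbations. Fix $m\in\mathbb N$, and let $r$ be a small negative power of $2$. Set
\begin{equation}\label{par}
k:=\lceil r^{-1/4}\rceil,\qquad\vartheta:=r^{m+11}=:2^{-N},\qquad\delta:=\vartheta^5 .
\end{equation}
Choose $\varphi\in C_c^\infty(B_5(0))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_4(0)$. For $i\in\mathbb Z^3$ let
\[
x_i=ri,\quad\varphi_i(x)=\varphi\Big(\frac{x-x_i}r\Big),\quad K_i=x_i+\Big[-\frac r2,\frac r2\Big)^3,\quad Z_i=B_{2r}(x_i)\times(-2R,2R).
\]
An index $i$ is \emph{relevant} if $K_i$ meets $B_R(x_0)$. A set $I$ of relevant indices is \emph{sparse} if it has $k$ elements and the points $x_i$, $i\in I$, have mutual distance at least $r^{1/2}$. The next lemma is our substitute for the comparison principle.

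\begin{lemma}\label{L:comp}
Let $r$ be small, depending only on $\cK$ and $m$, and let $I$ be sparse. Suppose that two elements of $\cK$ satisfy $d_N\le\vartheta$ and
\[
\Big\|\hat f-\sum_{j\in I}\sigma_j\varphi_j\Big\|_\infty\le2\vartheta,\qquad\sigma:=\max_{j\in I}|\sigma_j|=\sigma_i\ge r^{m+8}
\]
for some $i\in I$. Then $\cA_\delta^+\cap Z_i\subset\tilde\cC_\delta^+$, where the tilde refers to the second solution.
\end{lemma}

\begin{proof}
Constants may depend on $m$. Note that $\vartheta\le r^3\sigma$.

\step{First step}
We have $\|\hat f\|_{6/5}\le C\sigma(kr^3)^{5/6}+C\vartheta\le Cr^{55/24}\sigma$, and $N\le C|\ln r|$. Since $55/24>9/4$, Lemma~\ref{L:det} gives $e(7)\le Cr^{9/4}\sigma$. By \eqref{l1} and \eqref{l2}, the same bound holds for $v$ and $w$ in $L^{10/3}(D_5)$.

Next, $\cN[\varphi_j](x)\le Cr^3/\max\{r,|x-x_j|\}$ and $kr^3r^{-1/2}\le Cr^{9/4}$. Also, $\hat f^-\le2\vartheta+\sigma\sum_{j\in I\setminus\{i\}}\varphi_j$. So \eqref{l3} and sparseness yield
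\begin{equation}\label{vsup}
|v|\le Cr^2\sigma\ \text{ in }D_4,\qquad v^-\le Cr^{9/4}\sigma\ \text{ in }Z':=B_{4r}(x_i)\times(-3R,3R).
\end{equation}
We apply \eqref{l2} and \eqref{interp} with $p=8(m+10)$. As $r^2\sigma\ge r^{m+10}$, we obtain
\[
\|w\|_{L^\infty(D_3)}\le C(r^2\sigma)^{p/(p+8)}\le Cr\sigma .
\]
Consequently, $\hat F\ge(1-Cr)\sigma$ in $Z'$.

\step{Second step}
For $\zeta\in\BB_{\vartheta^2}(0)$, let $\rho_\zeta=\rho(\cdot+\zeta)$ and $F_\zeta=F(\cdot+\zeta)$. These translates differ from $\rho$ and $F$ by at most $C\vartheta$. For small $r$ we thus have
\begin{equation}\label{shift}
\tilde F-F_\zeta\ge\sigma/2,\qquad\rho_\zeta-\tilde\rho\le Cr^{9/4}\sigma\le\sigma r^2/14\qquad\text{in }Z'.
\end{equation}
Where $\rho_\zeta>\tilde\rho$, monotonicity of $\partial I_{[-1,1]}$ gives $L(\rho_\zeta-\tilde\rho)\le-\sigma/2$. Lemma~\ref{L:bar} with $\varepsilon=r$ shows that
\begin{equation}\label{order}
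\rho_\zeta\le\tilde\rho\qquad\text{in }B_{3r}(x_i)\times(-5R/2,5R/2).
\end{equation}

\step{Third step}
Let $z\in\cA_\delta^+\cap Z_i$ and $\BB=\BB_{\vartheta^2}(z)$. We use Lemma~\ref{L:bar} twice with $\varepsilon=\vartheta^2/4$. Its smallness condition will hold because $\delta\le16r^3\sigma\varepsilon^2$.

On $\BB$ we have $\rho>0$, hence $\xi\ge0$. If $F(z)<-\sigma/4$, then $L\rho\le-\sigma/8$ on $\BB$. The lemma, applied to $\rho-1+2\delta\le2\delta$, would then give $\rho(z)\le1-2\delta$, which is false. Hence $F(z)\ge-\sigma/4$.

For $z'\in\BB$, we evaluate \eqref{shift} and \eqref{order} at $z'$ with $\zeta=z-z'$. This gives $\tilde F(z')\ge\sigma/4\ge\delta$ and $\tilde\rho(z')\ge1-\delta$. So $y=1-\tilde\rho$ satisfies $y\le\delta$ on $\BB$, and $Ly=-\tilde F\le-\sigma/4$ where $y>0$. By the lemma, $y=0$ on $\BB_{\vartheta^2/2}(z)\supset\BB_\delta(z)$. Thus $z\in\tilde\cC_\delta^+$.
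\end{proof}

For a relevant index $i$ and a relatively closed set $E\subset D_8$, define
\[
\Phi_i(E):=|E\cap Z_i|+\sum_{t\in r^3\mathbb Z,\ |t|<R}\ \int_{K_i}\PP_{(x,t)}\big(X_s\in E\cap Z_i\text{ for some }s\in[0,r^3]\big)\,dx .
\]
This quantity increases with $E\cap Z_i$, and $0\le\Phi_i\le C$. We call $i$ \emph{critical} for an element of $\cK$ if
\[
\Phi_i(\cA_\delta^+)-\Phi_i(\cC_\delta^+)\ge r^4 .
\]
Let $\mathcal B(\cK,m,r)$ be the set of all $f'\in C^\infty(\overline\Omega)$ such that $\|f'-f\|_\infty<\vartheta$ for some $(f,\mu,\rho)\in\cK$ that has a sparse set of critical indices. This set is open.

\begin{proposition}\label{P:one}
Let the $a_i$, $i\in\mathbb Z^3$, be independent and uniformly distributed on $[-1,1]$. There is $r_0(\cK,m)>0$ such that, for $r\le r_0$ and all $f_*\in C^\infty(\overline\Omega)$,
\[
\operatorname{Prob}\Big(f_*+r^m\sum_ia_i\varphi_i\in\mathcal B(\cK,m,r)\Big)\le r .
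\]
\end{proposition}

\begin{proof}
There are at most $(Cr^{-3})^k$ sparse sets. Fix one of them, $I$, and fix the $a_i$ with $i\notin I$. Let $U$ be the relatively open set of those $a\in[-1,1]^I$ for which some element of $\cK$ has its source within distance less than $\vartheta$ of $f_*+r^m\sum a_i\varphi_i$ and has all $i\in I$ critical. Choose one such element for each $a\in U$. We assign to $a$ a code, consisting of the integer parts of
\begin{itemize}
\item $\vartheta^{-1}$ times the mean values of $\mu$ and $\rho$ on the cubes of side $N^{-24}$ contained in $D_8$;
\item $r^{-4}\Phi_i(\cC_\delta^+)$ for $i\in I$.
\end{itemize}
There are at most $CN^{96}$ cubes, and so at most $\exp(CN^{97})(Cr^{-4})^k$ codes.

Suppose that $a$ and $\tilde a$ have the same code and that $\max_j|\tilde a_j-a_j|\ge r^8$. After exchanging them if necessary, the maximum equals $\tilde a_i-a_i$ for some $i\in I$. Lemma~\ref{L:comp} applies, and since $i$ is critical,
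\[
\Phi_i(\tilde\cC_\delta^+)\ge\Phi_i(\cA_\delta^+)\ge\Phi_i(\cC_\delta^+)+r^4 .
\]
This contradicts the equality of the codes. Hence the points with a given code lie in a cube of side $r^8$. By Fubini's theorem, the probability in question is at most
\[
(Cr^{-3})^k\exp(CN^{97})(Cr^{-4})^k\,r^{8k}=\exp(CN^{97})\,(C^2r)^k .
\]
Since $N\le C|\ln r|$ and $k\ge r^{-1/4}$, this is less than $r$ for small $r$.
\end{proof}

Replacing $\rho$, $f$, $g$, $\pi$ by $-\rho$, $-f$, $g(-\,\cdot)$, $-\pi(-\,\cdot)$ gives the same proposition for the lower obstacle. From now on, $\mathcal B(\cK,m,r)$ denotes the union of the two exceptional sets. Its probability is at most $2r$ for $r\le r_0(\cK,m)$.

\begin{proof}[Proof of Theorem~\ref{T:gen}]
\step{The set $\cF$}
Enumerate as $\cK_1,\cK_2,\dots$ the classes with rational $x_0$ and $R$ and integer $M$. Let $r_j=2^{-j}$. Choose a nondecreasing sequence of integers $1\le m_j\le j$ that tends to infinity so slowly that, for large $j$, we have $r_j\le r_0(\cK_n,m_j)$ for all $n\le m_j$. Define the Borel set
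\[
\cF:=\{f:\ \text{for each }n,\ f\in\mathcal B(\cK_n,m_j,r_j)\text{ for only finitely many }j\}.
\]
With independent coefficients $a_{j,i}$, uniformly distributed on $[-1,1]$, put
\[
f_\omega(x):=\sum_{j\ge1}r_j^{m_j}\sum_ia_{j,i}\,\varphi(x/r_j-i).
\]
The $j$-th term has $C^l$ norm at most $C_lr_j^{m_j-l}$, so $f_\omega$ ranges in a compact subset of $C^\infty(\overline\Omega)$. We condition on all scales but the $j$-th and apply Proposition~\ref{P:one}. The Borel--Cantelli lemma then shows that $f_0+f_\omega\in\cF$ almost surely, for each $f_0$.

Now fix $f\in\cF$ and one of the classes $\cK$. Let $r=r_j$ and $m=m_j$ with $j$ large, depending only on $f$ and $\cK$. For any $(f,\mu,\rho)\in\cK$, a maximal $r^{1/2}$-separated family of critical points $x_i$ has fewer than $k$ elements. Therefore
\begin{equation}\label{cover}
\text{the cubes $K_i$ with critical $i$ are covered by $k$ balls of radius $2r^{1/2}$.}
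\end{equation}
We treat the upper obstacle; the lower one is analogous.

\step{Proof of (ii)}
Let $\delta_j=r_j^{5(m_j+11)}$, as in \eqref{par}. There are at most $Cr^{-3}$ relevant indices, so \eqref{cover} gives
\[
|(\cA_{\delta_j}^+\setminus\cC_{\delta_j}^+)\cap D_1|\le Ckr^{3/2}+Cr^{-3}r^4\le C\,2^{-j}.
\]
The set $\cA_\delta^+\setminus\cC_\delta^+$ increases with $\delta$, and $|\ln\delta_{j+1}|\le60(j+1)^2$. This proves \eqref{SC2} on $D_1$. Since $f$ does not depend on time, time translates of local solutions are local solutions. It remains to cover $Z$ by finitely many time translates of cylinders $D_1$ for which the translate of $\overline{D_8}$ lies in $\cO$.

\step{Proof of (i)}
Fix a local solution and a time $t$. Let $\mathbf P:=\int\PP_{(x,t)}\,dx$, the integral being taken over $\{x:(x,t)\in\cO\}$. We can cover $\cO$ by countably many translated cylinders $D_1$ as above whose central times differ from $t$ by dyadic rationals. Clearly $\tau_\cA\le\tau_\cC$. After a translation, it thus suffices to prove that $\mathbf P(E)=0$ when $t$ is a dyadic rational and
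\[
E:=\{\tau_\cA<\min\{\tau_\cC,\tau_\partial\},\ X_{\tau_\cA}\in D_1,\ \rho(X_{\tau_\cA})=1\}.
\]
For large $j$ we have $t\in r^3\mathbb Z$. Let $E_j$ be the event that, for some integer $l\ge0$, we have $X_{lr^3}\in D_1$ and the path meets $\cA_{\delta_j}^+$ but not $\cC_{\delta_j}^+$ during $[lr^3,(l+1)r^3]$. Every path in $E$ belongs to $E_j$ for all large $j$: take $l=\lfloor\tau_\cA/r^3\rfloor$. We distinguish three cases in $E_j$.

First, the spatial position at time $lr^3$ may lie in a critical cube. Brownian motion in $\R^3$ started at $x$ ever reaches $B_\varepsilon(x')$ with probability at most $\varepsilon/|x-x'|$. By \eqref{cover}, this case has measure at most $Ckr^{1/2}\le Cr^{1/4}$.

Second, the spatial displacement may reach $r$ during one of the at most $Cr^{-3}$ time intervals in question. This has measure at most $Cr^{-3}e^{-c/r}$.

Otherwise, the path starts the interval in a noncritical cube $K_i$ and stays in $Z_i$. Under $\mathbf P$, the law of the spatial position at time $lr^3$ is dominated by Lebesgue measure. By the Markov property, this case has measure at most
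\[
\sum_{i\text{ noncritical}}\big(\Phi_i(\cA_{\delta_j}^+)-\Phi_i(\cC_{\delta_j}^+)\big)\le Cr .
\]
Hence $\mathbf P(E_j)\to0$, and Fatou's lemma gives $\mathbf P(E)=0$.
\end{proof}

\section{The adjoint system in the deep quench limit}

From now on, controls are extended by zero up to time $T+1$, and states are continued accordingly. Each state with $\alpha=0$ is then a local solution on $\cO=\Omega\times(0,T+1)$. Here $\cA$ denotes the compact set $\{z\in\overline Q:|\rho(z)|=1\}$, which may contain points of $\overline\Sigma$ but none with $t=0$.

Given $(\alpha,u)$ and $\ell=(\ell_1,\dots,\ell_5)\in\cY$, we seek $p\in W^{2,1}_2(Q)$, $q\in L^\infty(0,T;\cH)\cap L^2(0,T;\cV)$ and a finite signed measure $\lambda$ on $\overline Q$ such that
\begin{gather}
-(1+2g(\rho))p_t-g'(\rho)\rho_tp-\Delta p=g'(\rho)q+\ell_1,\qquad\pn p=0,\quad p(T)=0,\label{a1}\\
\int_0^T\!\big[(q,\phi_t)+a(q,\phi)\big]+\int_{\overline Q}\phi\,d\lambda=\int_0^T\!\big((k,k_\Gamma),\phi\big)+\big((\ell_4,\ell_5),\phi(T)\big)\label{a2}
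\end{gather}
for all $\phi\in C^\infty(\overline Q)$ with $\phi(0)=0$, where
\[
k:=(\mu g''(\rho)-\pi'(\rho))q+g'(\rho)(\mu p_t-\mu_tp)+\ell_2,\qquad k_\Gamma:=-\pi_\Gamma'(\rg)q_\Gamma+\ell_3 .
\]
For $\alpha>0$ the system is completed by
\begin{equation}\label{a3}
\lambda=\kappa q\,(dx\,dt+d\Gamma\,dt),\qquad\kappa:=\alpha h''(\rho)=\frac{2\alpha}{1-\rho^2},
\end{equation}
and it is then the adjoint system of \cite{CGS2,CS}.

By Lemma~\ref{L:dual}, the $L^2$ norm of $\mu p_t-\mu_tp$ on $\Omega\times(t,T)$ is bounded by a multiple of that of $g'(\rho)q+\ell_1$, uniformly in $t$. Writing $e^{2\gamma s}=1+\int_0^s2\gamma e^{2\gamma t}dt$, we deduce that
\begin{equation}\label{weight}
\int_0^Te^{2\gamma t}\|(k,k_\Gamma)\|_\cH^2\le C\int_0^Te^{2\gamma t}\|q\|_\cH^2+C_\gamma\|\ell\|_\cY^2,
\end{equation}
with $C$ independent of $\gamma>0$.

\begin{lemma}\label{L:adj}
For $\alpha>0$, the system \eqref{a1}--\eqref{a3} has a unique solution. Uniformly in $\alpha$ and in $u$ from a bounded set,
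\begin{equation}\label{abound}
\|p\|_{W^{2,1}_2(Q)}+\|q\|_{L^\infty(0,T;\cH)\cap L^2(0,T;\cV)}+|\lambda|(\overline Q)\le C\|\ell\|_\cY .
\end{equation}
The derivative of $\cS$ in the direction $(b,v)$ is given by
\begin{equation}\label{deriv}
\big(\cS'(\alpha,u)(b,v),\ell\big)_\cY=\int_\Sigma q_\Gamma v-b\Big(\int_{Q\cap\{|\rho|<1\}}q\,h'(\rho)+\int_\Sigma q_\Gamma h'(\rg)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We test the equation for $q$ with $e^{2\gamma t}q$ and use $\kappa\ge0$ and \eqref{weight}. For large $\gamma$, this gives existence and uniqueness by contraction, as well as the bounds for $q$ and $p$. Testing with increasing approximations of $\operatorname{sign}q$ bounds $|\lambda|(\overline Q)$. To obtain \eqref{deriv}, we test \eqref{lin} with $p$ and $q$, test \eqref{a1} and \eqref{a2} with $\eta$ and $\zeta$, and subtract.
\end{proof}

For $\alpha=0$ we replace \eqref{a3} by a homogeneous Dirichlet condition on the contact set. Since this set may be irregular, we express the condition through the Green operator of the heat equation in its complement,
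\[
(G\phi)(z):=\EE_z\int_0^{\min\{\tau_\cA,\tau_\partial\}}\phi(X_s)\,ds,\qquad z\in\Omega\times(0,T].
\]
The \emph{limit adjoint system} consists of \eqref{a1}, \eqref{a2}, the condition
\begin{equation}\label{a4}
\operatorname{supp}\lambda\subset\cA,
\end{equation}
and the identity
\begin{equation}\label{a5}
\int_Q\chi q\phi=\int_Q\big(\chi k-\chi_tq-2\nabla\chi\cdot\nabla q-q\Delta\chi\big)G\phi+\int_\Omega\ell_4\,(\chi G\phi)(T)
\end{equation}
for all $\phi\in L^\infty(Q)$ and all $\chi\in C^\infty(\overline Q)$ that vanish near $\overline\Sigma$. Choosing $\phi$ supported in $\cA$, we see that $q=0$ a.e.\ in $\cA\cap Q$.

\begin{lemma}\label{L:firm}
For controls $u,u'$ from a bounded set there is $c_0>0$ with the following property. If $\alpha>0$, $0<\delta\le1/2$ and
\[
\|\mu^{\alpha,u'}-\mu^{0,u}\|_{L^\infty(\cO)}+\|\rho^{\alpha,u'}-\rho^{0,u}\|_{L^\infty(\cO)}+\alpha\ln(2/\alpha^2)\le c_0\delta^3,
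\]
then $1-|\rho^{\alpha,u'}|\le\alpha^2$ on the set $\cC_\delta$ of the state $(\mu^{0,u},\rho^{0,u})$.
\end{lemma}

\begin{proof}
Let $z\in\cC_\delta^+$ and $y=1-\rho^{\alpha,u'}-\alpha^2$. On $\BB_\delta(z)$ we have $y\le c_0\delta^3$. Where $y>0$, we have $h'(\rho^{\alpha,u'})\le\ln(2/\alpha^2)$, and so $Ly\le-\delta+Cc_0\delta^3\le-\delta/2$. For small $c_0$, Lemma~\ref{L:bar} with $\varepsilon=\delta/2$ gives $y(z)\le0$. The set $\cC_\delta^-$ is treated likewise.
\end{proof}

\begin{proposition}\label{P:lim}
Let $f\in\cF$, $0<\alpha_n\to0$, $u_n\to u$ weakly-star in $L^\infty(\Sigma)$, and $\ell_n\to\ell$ weakly in $\cY$. Then the solutions $(p_n,q_n,\lambda_n)$ of \eqref{a1}--\eqref{a3} have weak-star cluster points in the spaces of \eqref{abound}. Each of them solves the limit adjoint system for $u$ and $\ell$.
\end{proposition}

\begin{proof}
We pass to a convergent subsequence. The states converge uniformly, their time derivatives converge weakly in $L^6(Q)$, and $p_n\to p$ strongly in $L^3(Q)$. Hence $k_n\to k$ weakly in $L^2(Q)$, and \eqref{a1} and \eqref{a2} hold in the limit. On compact subsets of $\overline Q\setminus\cA$ we have $\kappa_n\to0$ uniformly, which gives \eqref{a4}.

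For $\phi\in L^\infty(Q)$, let $y_n$ solve $Ly_n+\kappa_ny_n=\phi$ with zero initial and Dirichlet data. Using $\chi y_n$ as a test function in \eqref{a2}, we obtain \eqref{a5} for $q_n$, with $y_n$ in place of $G\phi$. By the Feynman--Kac formula,
\[
y_n(z)=\EE_z\int_0^{\tau_\partial}\exp\Big(-\int_0^s\kappa_n(X_{s'})\,ds'\Big)\phi(X_s)\,ds .
\]
For $s<\min\{\tau_\cA,\tau_\partial\}$, the exponential tends to $1$. For $\tau_\cC<s<\tau_\partial$, the path has spent a positive time in some $\cC_\delta$. There $\kappa_n\ge1/\alpha_n$ for large $n$, by Lemma~\ref{L:firm}, so the exponential tends to $0$. By \eqref{SC1} and dominated convergence, $y_n(x,t)\to G\phi(x,t)$ boundedly, for every $t\in(0,T]$ and almost every $x$. Thus $y_n\to G\phi$ in $L^2(Q)$ and $y_n(T)\to G\phi(T)$ in $L^2(\Omega)$, and \eqref{a5} follows.
\end{proof}

\begin{proposition}\label{P:uni}
Let $f\in\cF$, $u\in L^\infty(\Sigma)$ and $\ell\in\cY$. Let $O$ be a relatively open subset of $\overline\Sigma$ that contains $\cA\cap\overline\Sigma$. Two solutions of the limit adjoint system coincide if their traces $q_\Gamma$ agree a.e.\ in $O$. In particular, for $u\in\usep$ the system has exactly one solution.
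\end{proposition}

\begin{proof}
By linearity we may assume that $\ell=0$ and $q_\Gamma=0$ in $O$. Choose $\omega_1,\omega_2\in C^\infty(\overline Q)$ with $\omega_1^2+\omega_2^2=1$ such that $\omega_2$ vanishes near $\cA$ and $\operatorname{supp}\omega_1\cap\overline\Sigma\subset O$. We claim that, for $\omega\in\{\omega_1,\omega_2\}$ and $\gamma>0$,
\begin{equation}\label{en}
\int_0^Te^{2\gamma t}\Big[\gamma\|\omega q\|_\cH^2+(\omega\omega_tq,q)+a(q,\omega^2q)\Big]\le\int_0^Te^{2\gamma t}\big((k,k_\Gamma),\omega^2q\big).
\end{equation}

For $\omega_2$, we use test functions $\omega_2\phi$ in \eqref{a2}, so that $\lambda$ drops out. It follows that $\omega_2q\in L^2(0,T;\cV)\cap H^1(0,T;\cV^*)$ and $(\omega_2q)(T)=0$. Testing its equation with $e^{2\gamma t}\omega_2q$ gives \eqref{en}.

For $\omega_1$, let $\chi$ be as in \eqref{a5}, and let $K\in L^2(Q)$ be the expression multiplying $G\phi$ there. Take $\kappa_n$ from the previous proof, with $u_n=u$. Let $z_n$ solve $-\partial_tz_n-\Delta z_n+\kappa_nz_n=K$ with zero final and Dirichlet data. Then
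\[
\int_Qe^{2\gamma t}\big(\gamma z_n^2+|\nabla z_n|^2\big)\le\int_Qe^{2\gamma t}Kz_n .
\]
Moreover, $\int z_n\phi=\int Ky_n\to\int K\,G\phi=\int\chi q\phi$. So $z_n\to\chi q$ weakly in $L^2(0,T;H^1_0(\Omega))$, and the last inequality holds for $\chi q$. After an integration by parts, this is \eqref{en} with $\omega=\chi$. Now take $\chi=\omega_1\chi_\varepsilon(x)$, where $\chi_\varepsilon$ vanishes near $\Gamma$, equals $1$ at distance greater than $\varepsilon$ from $\Gamma$, and satisfies $0\le\chi_\varepsilon\le1$ and $|\nabla\chi_\varepsilon|\le C/\varepsilon$. Since $\omega_1q$ has zero trace, Hardy's inequality gives $\chi^2q\to\omega_1^2q$ in $L^2(0,T;H^1_0(\Omega))$ as $\varepsilon\to0$. This proves the claim.

We add the two inequalities \eqref{en}. The terms with $\omega\omega_t$ cancel, and \eqref{weight} yields
\[
\gamma\int_0^Te^{2\gamma t}\|q\|_\cH^2\le C\int_0^Te^{2\gamma t}\|q\|_\cH^2 .
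\]
Taking $\gamma>C$, we get $q=0$. Then $p=0$ by \eqref{a1}, and $\lambda=0$ by \eqref{a2} and \eqref{a4}. For $u\in\usep$ we take $O=\emptyset$; existence follows from Proposition~\ref{P:lim}.
\end{proof}

\section{Differentiability and the optimality system}

We can now prove the main result.

\begin{theorem}\label{T:C1}
Let $f\in\cF$. Then $\cS:[0,1]\times\usep\to\cY$ is continuously Fr\'echet differentiable, where $\usep$ carries the norm of $L^\infty(\Sigma)$ and derivatives in $\alpha$ are one-sided at the endpoints. At $\alpha=0$, the derivative is given by \eqref{deriv} with the solution of the limit adjoint system. Moreover, if $0\le\alpha_n\to0$ and $u_n\to u\in\usep$ weakly-star, then
\begin{equation}\label{opconv}
\cS'(\alpha_n,u_n)\to\cS'(0,u)\qquad\text{in the norm of }\mathcal L(\R\times L^2(\Sigma),\cY).
\end{equation}
\end{theorem}

\begin{proof}
Let $0<\alpha_n\to0$ and $u_n\to u\in\usep$ weakly-star. We write $\rho_n=\rho^{\alpha_n,u_n}$, $\rho=\rho^{0,u}$ and $d_n=1-|\rho_n|$.

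\step{First step}
Let $H_n:=h'(\rho_n)$ on $\{d_n>\alpha_n^2\}$ and $H_n:=0$ elsewhere. Let $H:=h'(\rho)$ on $Q\setminus\cA$ and $H:=0$ on $\cA$. We claim that
\begin{equation}\label{Hconv}
H_n\to H\quad\text{strongly in }L^2(Q).
\end{equation}
Pointwise convergence is clear on $Q\setminus\cA$. It holds on $\cC$ by Lemma~\ref{L:firm}, and $|\cA\setminus\cC|=0$ by \eqref{SC2}. So it suffices to bound $H_n$ in $L^4(Q)$.

Let $\alpha_n^2<\varepsilon\le\varepsilon_0$ and $\delta=\varepsilon^{1/80}$, where $\varepsilon_0$ is small. By \eqref{bounds}, the states for $(\alpha_n,u_n)$ and $(0,u_n)$ differ by at most $C\varepsilon^{1/20}=C\delta^4$. Lemma~\ref{L:firm} therefore gives
\[
\{\alpha_n^2<d_n\le\varepsilon\}\cap Q\subset\cA_\delta\setminus\cC_\delta,
\]
where the sets on the right belong to the state for $(0,u_n)$. Since $u\in\usep$ and $\rho_n\to\rho$ uniformly, the sets on the left lie in a fixed compact subset of $\cO$ for large $n$. By \eqref{SC2}, their measure is at most $C|\ln\varepsilon|^{-5}$. As $|H_n|\le\ln(2/d_n)$, we conclude that
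\[
\int_Q|H_n|^4\le C+C\int_0^{\varepsilon_0}|\ln\varepsilon|^{3}\,|\ln\varepsilon|^{-5}\,\frac{d\varepsilon}\varepsilon\le C .
\]

\step{Second step}
By \eqref{abound} and \eqref{Hconv}, formula \eqref{deriv} defines a bounded operator $\cD(\alpha,u):\R\times L^2(\Sigma)\to\cY$ also for $\alpha=0$ and $u\in\usep$. Put $\cD_n=\cD(\alpha_n,u_n)$ and $\cD=\cD(0,u)$. We show that
\begin{equation}\label{ws}
\ell_n\to\ell\text{ weakly in }\cY\quad\Longrightarrow\quad\cD_n^*\ell_n\to\cD^*\ell\text{ strongly in }\R\times L^2(\Sigma).
\end{equation}
By Propositions~\ref{P:lim} and~\ref{P:uni}, $q_n\to q$ weakly. Choose $\omega\in C^\infty(\overline Q)$ equal to $1$ on $\overline\Sigma$ and vanishing near $\cA$. The coefficients $\kappa_n$ are bounded on its support. So $\omega q_n$ is bounded in $L^2(0,T;\cV)\cap H^1(0,T;\cV^*)$, and the traces of $q_n$ converge strongly in $L^2(\Sigma)$ by the Aubin--Lions lemma. Since $h'(\rho_n)$ converges uniformly on $\Sigma$, only the bulk integral in \eqref{deriv} remains.

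By \eqref{Hconv}, $\int_Qq_nH_n\to\int_QqH$. On $\{d_n\le\alpha_n^2\}$ we use $\kappa_n\ge\alpha_n/d_n$. For large $n$ this gives
\[
|h'(\rho_n)|\le\frac{d_n}{\alpha_n}\ln\Big(\frac2{d_n}\Big)\,\kappa_n\le\alpha_n\ln\Big(\frac2{\alpha_n^2}\Big)\,\kappa_n .
\]
Since $\int_Q\kappa_n|q_n|\le C$ by \eqref{abound}, the contribution of this set tends to zero. This proves \eqref{ws}.

\step{Third step}
Let $\ell_n\to\ell$ weakly. By \eqref{ws} for constant sequences, there are increasing indices $n'$ with $\|(\cD_{n'}^*-\cD^*)\ell_n\|\le1/n$. Applying \eqref{ws} along these indices gives $\cD^*\ell_n\to\cD^*\ell$. Hence $(\cD_n^*-\cD^*)\ell_n\to0$. The same is true along any subsequence, and bounded sets in $\cY$ are weakly sequentially compact. It follows that $\|\cD_n-\cD\|\to0$.

If some $\alpha_n$ vanish, we note that $u_n\in\usep$ for large $n$. By what was just shown, we can replace such an $\alpha_n$ by a number in $(0,1/n)$ while changing $\cD_n$ by at most $1/n$. So $\cD(\alpha_n,u_n)\to\cD(0,u)$ in this case too.

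Together with Theorem~\ref{T:state}, this shows that $\cD$ is continuous on $[0,1]\times\usep$ with values in $\mathcal L(\R\times L^\infty(\Sigma),\cY)$. The increment of $\cS$ along a segment in $(0,1]\times\usep$ is the integral of $\cD$. By continuity, the same holds for segments in $[0,1]\times\usep$. Hence $\cS$ is $C^1$ with $\cS'=\cD$, and \eqref{opconv} holds.
\end{proof}

The \emph{adjoint state} of $(\alpha,u)$ is the solution $(p,q,\lambda)$ that corresponds to
\[
\ell=\big(\beta_1(\mu-\hat\mu_Q),\ \beta_2(\rho-\hat\rho_Q),\ \beta_3(\rg-\hat\rho_\Sigma),\ \beta_4(\rho(T)-\hat\rho_\Omega),\ \beta_5(\rg(T)-\hat\rho_\Gamma)\big).
\]
We call $u\in\uad$ \emph{stationary} for $(\mathcal P_\alpha)$ if
\begin{equation}\label{VI}
\int_\Sigma(q_\Gamma+\beta_6u)(v-u)\ge0\qquad\text{for all }v\in\uad .
\end{equation}
For $f\in\cF$ and $u\in\usep$, using the state and the adjoint state at $\alpha=0$, we define
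\[
\cE(u):=-\int_{Q\setminus\cA}q\,\ln\frac{1+\rho}{1-\rho}-\int_\Sigma q_\Gamma\ln\frac{1+\rg}{1-\rg}.
\]

\begin{theorem}\label{T:opt}
Let $f\in\cF$ and $\uad\subset\usep$; the latter holds if all admissible controls satisfy \eqref{sign}. Let $\mathcal M$ be the set of optimal controls for $(\mathcal P_0)$.

{\rm(i)} Every $u\in\uad$ has a unique adjoint state at $\alpha=0$, and $j_0'(u)=q_\Gamma+\beta_6u$. This adjoint state is the weak-star limit of those of $(\alpha_n,u_n)$ whenever $0<\alpha_n\to0$ and $u_n\to u$ weakly-star.

{\rm(ii)} Every local minimizer of $(\mathcal P_0)$ is stationary. So is every weak-star limit, as $\alpha\to0$, of stationary controls for $(\mathcal P_\alpha)$.

{\rm(iii)} As $\alpha\to0$, uniformly for $u\in\uad$,
\begin{equation}\label{expand}
\cS(\alpha,u)=\cS(0,u)+\alpha\,\partial_\alpha\cS(0,u)+o(\alpha),\qquad j_\alpha(u)=j_0(u)+\alpha\,\cE(u)+o(\alpha).
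\end{equation}
In particular, $\|\cS(\alpha,u)-\cS(0,u)\|_\cY\le C\alpha$.

{\rm(iv)} Every weak-star limit, as $\alpha\to0$, of optimal controls for $(\mathcal P_\alpha)$ belongs to $\mathcal M$ and minimizes $\cE$ over $\mathcal M$. Moreover,
\[
\min_{\uad}j_\alpha=\min_{\uad}j_0+\alpha\min_{\mathcal M}\cE+o(\alpha).
\]
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{P:lim} and~\ref{P:uni}, Theorem~\ref{T:C1} and the chain rule. It implies the first assertion of (ii). For the second, the traces $q_\Gamma$ converge strongly by \eqref{ws}, and $u\mapsto-\beta_6\|u\|^2$ is weakly upper semicontinuous. So \eqref{VI} passes to the limit.

The set $\uad$ is compact and metrizable in the weak-star topology. By \eqref{opconv}, $\partial_\alpha\cS(0,\cdot)$ and $\cE=\partial_\alpha j_\alpha|_{\alpha=0}$ are continuous on it, and the derivatives with respect to $\alpha$ converge uniformly as $\alpha\to0$. Integration in $\alpha$ gives (iii).

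Let $u_\alpha$ be optimal for $(\mathcal P_\alpha)$, and let $\bar u$ minimize $\cE$ over the weak-star compact set $\mathcal M$. By \eqref{expand},
\[
j_0(u_\alpha)+\alpha\,\cE(u_\alpha)+o(\alpha)=j_\alpha(u_\alpha)\le j_\alpha(\bar u)=j_0(\bar u)+\alpha\,\cE(\bar u)+o(\alpha).
\]
Since $j_0(u_\alpha)\ge j_0(\bar u)$, we get $j_0(u_\alpha)\to j_0(\bar u)$ and $\limsup\cE(u_\alpha)\le\cE(\bar u)$. As $j_0$ is weak-star lower semicontinuous, every cluster point of $u_\alpha$ lies in $\mathcal M$ and minimizes $\cE$ there. Hence $\cE(u_\alpha)\to\cE(\bar u)$, and the same display gives the expansion of the minimal value.
\end{proof}

Thus, under these assumptions, an optimal control that does not minimize $\cE$ over $\mathcal M$ cannot be approximated by optimal controls for $(\mathcal P_\alpha)$. If $\cE$ has only one minimizer in $\mathcal M$, those controls converge to it weakly-star.

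We finally allow contact on the boundary. Let $\bar u$ be optimal for $(\mathcal P_0)$. As in \cite{CS}, following Barbu \cite{Ba}, we consider the adapted problems of minimizing $j_\alpha(u)+\frac12\|u-\bar u\|_{L^2(\Sigma)}^2$ over $\uad$. We say that the constraints are \emph{inactive} in a relatively open set $O\subset\overline\Sigma$ if, for each $v\in C^\infty(\overline\Sigma)$ supported in $O$, we have $\bar u+sv\in\uad$ for small $|s|$.

\begin{theorem}\label{T:surf}
Let $f\in\cF$, and let $\bar u$ be optimal for $(\mathcal P_0)$. Suppose that the constraints are inactive in a relatively open set $O\supset\cA\cap\overline\Sigma$. Then exactly one solution $(p,q,\lambda)$ of the limit adjoint system for $\bar u$, with $\ell$ as above, satisfies \eqref{VI}. For any choice of minimizers $u_\alpha$ of the adapted problems, the adjoint states of $(\alpha,u_\alpha)$ converge to it weakly-star as $\alpha\to0$.
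\end{theorem}

\begin{proof}
By \eqref{bounds}, $j_\alpha\to j_0$ uniformly on $\uad$. Hence $\frac12\|u_\alpha-\bar u\|^2\le j_\alpha(\bar u)-j_\alpha(u_\alpha)\le o(1)$. The control $u_\alpha$ satisfies \eqref{VI} with the additional summand $u_\alpha-\bar u$ in the first factor. So, by Proposition~\ref{P:lim}, every cluster point of the adjoint states solves the limit adjoint system and satisfies \eqref{VI} at $\bar u$. Since the constraints are inactive in $O$, \eqref{VI} forces $q_\Gamma=-\beta_6\bar u$ a.e.\ in $O$. Proposition~\ref{P:uni} gives uniqueness, and hence convergence of the whole family.
\end{proof}

\begin{remark}\label{R:ex}
(a) The theorems do not work by excluding contact. If $\xi=0$, testing \eqref{s2} with a fixed nonnegative $\phi\in C_c^\infty(Q)$ and using \eqref{energy} bounds $\int_Qf\phi$ independently of $f$ and $u$. So if $\min f$ is large, the bulk contact set has positive measure for every control. Such $f$ exist in $\cF$, by density.

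(b) Theorem~\ref{T:C1} fails for some smooth $f$. Let $g=\pi=\pi_\Gamma=0$ and $\mu_0=0$. Choose a smooth $\psi$ with $0\le\psi\le1/2$ that vanishes on a ball $B\subset\Omega$ and is positive on $\Gamma$. Then
\[
\rho(x,t)=1-\frac{T-t}{2T}-\psi(x)
\]
is the state for $\alpha=0$, $f=\frac1{2T}+\Delta\psi$, $\rho_0=\frac12-\psi$ and a smooth control $u\in\usep$. For the controls $u+s$ with $s>0$, comparison shows that the final state still equals $1$ on $B$. For small $s<0$ the obstacles are not reached. The state is then $\rho+s\zeta$, where $\zeta$ solves a linear problem and $\zeta(T)>0$ in $\Omega$ by the strong maximum principle. So $\cS(0,\cdot)$ is not differentiable at $u$.

(c) Constant sources need not belong to $\cF$. For $\pi=0$ and $f=1$, the pair $\mu=0$, $\rho=1-\frac12(x_1-c)^2$ is a local solution near a plane $\{x_1=c\}$ that cuts $\Omega$. Brownian motion reaches this plane, while $\cC=\emptyset$, so \eqref{SC1} fails. Deciding whether Theorem~\ref{T:C1} holds in a homogeneous medium would therefore require a different argument, one that uses the initial condition.
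\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AW} A. Alphonse, G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem, arXiv:2412.13029.

\bibitem{Ba} V. Barbu, Necessary conditions for nonconvex distributed control problems governed by elliptic variational inequalities, J. Math. Anal. Appl. 80 (1981).

\bibitem{BG} F. Bei, B. G\"uneysu, Kac regular sets and Sobolev spaces in geometry, probability and quantum physics, arXiv:1708.05542.

\bibitem{BC} S. Blomeyer, C. Christof, Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979.

\bibitem{Ch} C. Christof, Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities, SIAM J. Control Optim. 57 (2019).

\bibitem{CFS} P. Colli, M. H. Farshbaf-Shaker, J. Sprekels, A deep quench approach to the optimal control of an Allen--Cahn equation with dynamic boundary condition and double obstacle potentials, arXiv:1308.5617.

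\bibitem{CGSS} P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal temperature distribution for a nonisothermal Cahn--Hilliard system in two dimensions with source term and double obstacle potential, arXiv:2303.13266.

\bibitem{CGS1} P. Colli, G. Gilardi, J. Sprekels, Global existence for a nonstandard viscous Cahn--Hilliard system with dynamic boundary condition, SIAM J. Math. Anal. 49 (2017).

\bibitem{CGS2} P. Colli, G. Gilardi, J. Sprekels, Optimal boundary control of a nonstandard viscous Cahn--Hilliard system with dynamic boundary condition, arXiv:1609.07046.

\bibitem{CGS3} P. Colli, G. Gilardi, J. Sprekels, Optimal velocity control of a convective Cahn--Hilliard system with double obstacles and dynamic boundary conditions: a `deep quench' approach, arXiv:1709.03892.

\bibitem{CGS4} P. Colli, G. Gilardi, J. Sprekels, Deep quench approximation and optimal control of general Cahn--Hilliard systems with fractional operators and double obstacle potentials, arXiv:1812.01675.

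\bibitem{CS} P. Colli, J. Sprekels, Optimal boundary control of a nonstandard Cahn--Hilliard system with dynamic boundary condition and double obstacle inclusions, arXiv:1702.01907.

\bibitem{DHP} R. Denk, M. Hieber, J. Pr\"uss, Optimal $L^p$-$L^q$-estimates for parabolic boundary value problems with inhomogeneous data, Math. Z. 257 (2007).

\bibitem{FRS} A. Figalli, X. Ros-Oton, J. Serra, Generic regularity of free boundaries for the obstacle problem, Publ. Math. IH\'ES 132 (2020).

\bibitem{FP} C. Foias, G. Prodi, Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2, Rend. Sem. Mat. Univ. Padova 39 (1967).

\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992).

\bibitem{JT} D. A. Jones, E. S. Titi, Determining finite volume elements for the 2D Navier--Stokes equations, Phys. D 60 (1992).

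\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, Amer. Math. Soc., Providence, 1968.

\bibitem{Mi} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques, J. Funct. Anal. 22 (1976).

\bibitem{MZ} A. Miranville, S. Zelik, The Cahn--Hilliard equation with singular potentials and dynamic boundary conditions, Discrete Contin. Dyn. Syst. 28 (2010).

\bibitem{MVV} K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987).

\bibitem{PG} P. Podio-Guidugli, Models of phase segregation and diffusion of atomic species on a lattice, Ric. Mat. 55 (2006).

\bibitem{SZ} A. Segatti, S. Zelik, Finite-dimensional global and exponential attractors for the reaction-diffusion problem with an obstacle potential, Nonlinearity 22 (2009).

\bibitem{St} D. W. Stroock, The Kac approach to potential theory. I, J. Math. Mech. 16 (1967).
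\end{thebibliography}

\end{document}
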